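# Exact Minimizers of the Acquisition Function in Local Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

At every iteration, the private hyperparameter tuner DP-GIBO requests the smallest batch of evaluations that brings the posterior variance of the gradient below a threshold. Existing theory bounds the size of this batch but does not identify it. We identify it in several regimes for the squared-exponential kernel. First, $b$ evaluations with noise variance $\sigma^2$ never remove more than $bs$ of the gradient variance, where $(1+\sigma^2)se^{1-s}=1$. When the current function value is known, orthogonal forward differences are the only batches that attain this bound. When it is unknown, the unique optimal batch is a regular simplex, at every noise level and for all $b_0(\sigma)\le b\le d+1$. For $b=2d$, central differences are uniquely optimal when $\sigma^2\ge1/2$. Among batches on a given sphere they are optimal at every noise level, for Matérn kernels as well. At high noise, the optimal batches also include the icosahedron, the $E_8$ roots and the minimal vectors of the Leech lattice.

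## 1 Introduction

Gradient Informative Bayesian Optimization (GIBO) [2] descends a black box function along the gradient of a Gaussian Process surrogate. It places its evaluations so as to minimize the trace of the posterior gradient covariance. Sopa, Marusic, Avella Medina and Cunningham [1] build a differentially private hyperparameter tuner, DP-GIBO, on this method. They also add a new step. Line 4 of their algorithm computes the *least* number of evaluations that makes this trace at most $\varepsilon$, and Line 5 finds the best batch of that size.

Each evaluation trains a model, so Line 4 sets the cost of tuning. In [1] the two lines are solved by a greedy numerical search, and they are analyzed by substituting a finite-difference stencil. This leaves a basic question: *which batch do Lines 4 and 5 define, and how large is it?*

The problem is nonconvex in $bd$ variables. Since the evaluations are correlated, one of them can cancel the nonlinear error of another. An irregular arrangement of points might therefore outperform the classical stencils. We prove that in the regimes below it does not.

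**Contributions.** (1) We find the sharp bound on the variance removed per evaluation, in every dimension and at every noise level, with all cases of equality. (2) We prove that the regular simplex is the unique optimal batch for $b_0(\sigma)\le b\le d+1$. (3) We determine the first batch size of Line 4, for thresholds $\varepsilon\ge d(1-s)$, to within one evaluation, and exactly when it is large. (4) We prove optimality of central differences, and of three exceptional point configurations, in explicit senses given below.

## 2 Preliminaries and Motivation

### 2.1 Gaussian Processes

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$, and let evaluations carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Except in Theorem 3.4(i), we use the kernel of the experiments in [1],
$$k(\theta,\theta')=\exp(-\|\theta-\theta'\|^2/2).$$
Other length-scales and amplitudes follow by rescaling. By stationarity, we place the current iterate at $\theta=0$.

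### 2.2 Problem setting

A *batch* is a tuple $\mathbf z=(z_1,\dots,z_b)$ of points in $\mathbb R^d$, with repetitions allowed. With no earlier evaluations, the acquisition function of [1] is
$$\alpha(\mathbf z)=\operatorname{Tr}\operatorname{Cov}\big(\nabla f(0)\mid\text{noisy values at }\mathbf z\big)=d-X(\mathbf z).$$
We call $X(\mathbf z)$ the *gain* of the batch. We write $X^\circ(\mathbf z)\ge X(\mathbf z)$ for the gain when $f(0)$ is also known exactly.

Line 4 returns the least $b$ for which some batch has $\alpha\le\varepsilon$. Line 5 maximizes $X$ among batches of that size. We optimize over all of $\mathbb R^d$, so our optimal batches remain optimal in any search space that contains them.

### 2.3 Motivating example: evaluations can reinforce each other

The greedy search in [1] is motivated by approximate submodularity of the gain. This property can fail by an arbitrary factor. A single point at squared distance $v$ has gain at most $v/(e^v-1)$, even if $f(0)$ is known. As $\sigma\to0$, two nearby points on the same ray reveal the radial derivative there, which by itself has gain $(v-1)^2e^{-v}$. For large $v$, the pair is worth far more than the sum of its parts. The best batch therefore cannot be bounded by adding up the gains of its points.

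### 2.4 Related work

**Gradient designs.** Wu et al. [3] introduced the error function $\inf_{|\mathbf z|=b}\alpha(\mathbf z)$ and bounded it from above by restricting to finite-difference patterns. Mutný and Krause [5] also analyze such patterns. The best rates we know are due to von Rohr, Vernade and Fiedler [4]. They prove an upper bound of $\tilde O(\sigma^2d^2/b)$ for large $b$, and a lower bound of order $1/b$ with the other parameters fixed. None of these results identifies a minimizer. For an exactly linear response, where there is no nonlinear error to cancel, simplex designs go back to Box [6].

**Schur products.** One of our tools is the trace–rank inequality behind the Schur product bounds of Vybíral [7] and Khare [8]. Shevchenko et al. [9] used it to show that orthogonal weights are optimal for two-layer autoencoders with odd activations, and this is the closest precedent for our method. Our kernel also has even terms, and our points may have different radii, which produces contributions of both signs. We handle these signs with a deletion inequality (Lemma A.2).

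**Energy minimization.** Cohn and Kumar [10] proved that certain spherical codes minimize all completely monotonic pair energies. We borrow the use of Hermite interpolation from that literature, and we apply their result in Theorem 3.5. The acquisition function contains a matrix inverse, so it is not itself a pair energy.

## 3 Optimal Batches for Gradient Informative Bayesian Optimization

### 3.1 Algorithm

Let $s\in(0,1)$ solve $(1+\sigma^2)se^{1-s}=1$, and put $v_*=1-s$. In terms of the Lambert function,
$$s=-\mathrm W_0\!\Big(-\frac1{e(1+\sigma^2)}\Big).$$
For $b\ge2$, define
$$S_b=\max_{v>0}\ \frac{bv}{(1+\sigma^2)e^v-e^{-v/(b-1)}},\tag{1}$$
and let $v_b$ be the maximizer, which is unique.

> **Algorithm 1** (replacing Lines 4–5 of DP-GIBO when $d(1-s)\le\varepsilon<d$).
> 1. Let $b\ge2$ be the least integer with $S_b\ge d-\varepsilon$.
> 2. Evaluate at the $b$ vertices of a regular simplex centered at the iterate, with circumradius $\sqrt{v_b}$.

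This batch depends on the data only through the released iterate, so the privacy proof of [1] applies unchanged.

### 3.2 Theoretical Guarantees

Although evaluations can reinforce each other, their average gain never exceeds $s$.

**Theorem 3.1 (Forward differences).** *For all $d,b\ge1$, all $\sigma>0$ and every batch of $b$ points,*
$$X(\mathbf z)\le X^\circ(\mathbf z)\le bs.$$
*Moreover, $X^\circ(\mathbf z)=bs$ if and only if the $z_i$ are pairwise orthogonal with $\|z_i\|^2=1-s$.*

In particular, when $f(0)$ is known, adding the best point one at a time is exactly optimal for every $b\le d$. When $f(0)$ is unknown, the batch must also cancel that value, and the optimal geometry changes.

**Theorem 3.2 (The simplex).** *Let $\sigma>0$ and $2\le b\le d+1$.*

*(i) The centered regular simplex with $b$ vertices and circumradius $\sqrt{v_b}$ has gain $S_b>(b-1)s$. It therefore beats every batch of $b-1$ points.*

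*(ii) There is $b_0(\sigma)\ge2$, independent of $d$, such that for $b\ge b_0(\sigma)$,*
$$\min_{|\mathbf z|=b}\alpha(\mathbf z)=d-S_b,$$
*and these simplices are the only minimizers.*

**Corollary 3.3 (Batch size).** *Let $d(1-s)\le\varepsilon<d$ and $\beta=\lceil(d-\varepsilon)/s\rceil$. With no earlier evaluations, Line 4 returns $\beta$ or $\beta+1$. If also $\beta\ge b_0(\sigma)$, Algorithm 1 solves Lines 4–5 exactly. With any history, Algorithm 1 meets the threshold using at most $\beta+1$ evaluations.*

We next consider $b=2d$. A *central difference batch* of radius $r$ consists of the points $\pm re_1,\dots,\pm re_d$ for some orthonormal basis. Let $v_c$ minimize $(2\sinh v+\sigma^2e^v)/v$ over $v>0$.

**Theorem 3.4 (Central differences).** *Let $d\ge1$, $b=2d$ and $\sigma>0$.*

*(i) Let $k(\theta,\theta')=\int e^{-\lambda\|\theta-\theta'\|^2/2}\,\nu(d\lambda)$, where $\nu$ is a probability measure on $(0,\infty)$ with finite mean. Among batches on any fixed sphere of positive radius about the iterate, the minimizers of $\alpha$ are exactly the central difference batches.*

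*(ii) For the squared-exponential kernel and $\sigma^2\ge1/2$,*
$$\min_{|\mathbf z|=2d}\alpha(\mathbf z)=d\Big(1-\frac{2v_c}{2\sinh v_c+\sigma^2e^{v_c}}\Big),$$
*and the minimizers are exactly the central difference batches of radius $\sqrt{v_c}$. For $\sigma^2<1/2$, the same holds among batches in the ball of radius $\sqrt{3v_c}$.*

Part (i) covers the rational quadratic kernels and all Matérn kernels of smoothness greater than one. Our last result treats high noise.

**Theorem 3.5 (Exceptional batches).** *Let $\mathcal C\subset\mathbb R^d$ be one of the following:*

- *the regular simplex with $d+1\ge3$ vertices;*
- *the 12 vertices of the icosahedron in $\mathbb R^3$;*
- *the 240 roots of $E_8$ in $\mathbb R^8$;*
- *the 196560 minimal vectors of the Leech lattice in $\mathbb R^{24}$.*

*For all $\sigma\ge\sigma_0(\mathcal C)$, the minimizer of $\alpha$ among batches of size $|\mathcal C|$ is a dilate of $\mathcal C$. It is unique up to orthogonal maps and relabeling.*

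**Comparison to earlier bounds.** Wu et al. [3] show that $2d$ evaluations suffice to reach $\alpha\le d(1-s)$. The least number that suffices is exactly $d+1$. Theorem 3.2(i) gives sufficiency. Theorem 3.1 rules out $b\le d$, because $X<X^\circ$ for an orthogonal batch. The rates in [4] describe $b\to\infty$ up to logarithmic factors, whereas Theorems 3.2 and 3.4 give exact values at batch sizes of order $d$.

## 4 Examples

### 4.1 The batch size $d+1$

The group LASSO and SVM experiments in [1] fix $b=d+1$. For every $d$ and $\sigma$, our results give
$$d(1-s)-s\ \le\ \inf_{|\mathbf z|=d+1}\alpha(\mathbf z)\ <\ d(1-s).$$
For $\sigma=0.05$, we have $s\approx0.931$ and $\sqrt{v_*}\approx0.26$. With $d=100$ and $\varepsilon=10$, the first batch of Line 4 has 97 or 98 points. For $\sigma=1$, we have $s\approx0.232$, so in high dimension the best $d+1$ points explain about 23% of the gradient variance.

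### 4.2 The clipping constant

Suppose each user's loss is a draw from $\mathcal{GP}(0,k)$, as in [1]. After the first simplex batch, each per-user surrogate gradient is an isotropic Gaussian vector on the span of the simplex. Its squared norm has law $\frac{S_b}{b-1}\chi^2_{b-1}$. The probability of clipping at that step is thus known exactly, without spending any privacy budget.

## 5 Discussion

In the regimes above, the numerical search inside DP-GIBO has a classical stencil as its exact solution. Only the radius depends on the noise, and it is found by a one-dimensional convex minimization.

**Limitations.** Exact optimality is proved for an empty history or a known current value. With a richer history, our batches still meet the threshold but need not be minimal. The constants $b_0(\sigma)$ and $\sigma_0(\mathcal C)$ are not explicit. Outside the ranges of Theorems 3.2(ii) and 3.5, we only prove that the simplex is optimal to within one evaluation. For $\sigma^2<1/2$, Theorem 3.4 does not cover competitors that have unequal radii and leave the stated ball.

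**Future work.** We conjecture that (i) Theorem 3.2 holds with $b_0=2$, and (ii) Theorem 3.4(ii) holds over all of $\mathbb R^d$ for every $\sigma>0$.

# Appendix

Let $Z$ have rows $z_i$, and put $G=ZZ^\top$ and $u_i=\|z_i\|^2$. Multiply the $i$-th observation by $e^{u_i/2}$. Its covariance with $\nabla f(0)$ is then $z_i$, and its covariance with $f(0)$ is $1$. Hence
$$X=\operatorname{Tr}(Z^\top K^{-1}Z),\qquad K_{ij}=e^{G_{ij}}+\sigma^2e^{u_i}\delta_{ij}.$$
The same formula gives $X^\circ$ with $K^\circ=K-\mathbf 1\mathbf 1^\top$ in place of $K$.

For a matrix $W$ with rows $w_i\in\mathbb R^d$, write $P=WW^\top$ and $a_i=\langle w_i,z_i\rangle$. Let $w_i^\perp$ be the component of $w_i$ orthogonal to $z_i$. With the Frobenius inner product,
$$X=\max_W\Big(2\sum_ia_i-\langle P,K\rangle\Big).\tag{2}$$
The *optimal weights* are $W=K^{-1}Z$, and for them $X=\sum_ia_i=\langle P,K\rangle$. The same statements hold for $X^\circ$ and $K^\circ$.

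We use the functions
$$h(t)=\frac{e^t-1}t=\int_0^1e^{\xi t}\,d\xi,\qquad\omega(v)=\frac{e^{v/2}}{\sqrt v}.$$
Both have positive second derivatives, as does $\omega^2$. The function $q(v)=h(v)+\sigma^2\omega(v)^2$ has minimum $1/s$, attained at $v_*$.

## A Supporting Lemmas

The first assertion of the next lemma is the trace–rank inequality used in [7–9]. We add a stability estimate.

**Lemma A.1.** *Let $l_1,\dots,l_b,y_1,\dots,y_b$ be vectors in a Euclidean space, and let $\rho\in\mathbb R$. Then*
$$J:=\sum_{i,j}\langle l_i,l_j\rangle\langle y_i,y_j\rangle-2\rho\sum_i\langle l_i,y_i\rangle+b\rho^2\ge0.$$
*In particular, the double sum is at least $(\sum_i\langle l_i,y_i\rangle)^2/b$. If $\gamma_1,\dots,\gamma_b$ are the eigenvalues of the Gram matrix of the $y_i$, then for every $\kappa\in\mathbb R$,*
$$\sum_j\frac{(\kappa\gamma_j-\rho)^2}{1+\gamma_j}\le J+\sum_i\|l_i-\kappa y_i\|^2.\tag{3}$$

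*Proof.* Mixing both families by the same orthogonal $b\times b$ matrix changes none of these quantities. We may therefore assume that the $y_j$ are orthogonal, with $\|y_j\|^2=\gamma_j$. Then
$$J=\sum_j\big(\|l_j\|^2\gamma_j-2\rho\langle l_j,y_j\rangle+\rho^2\big)\ge\sum_j(\langle l_j,y_j\rangle-\rho)^2.$$
For (3), apply Cauchy–Schwarz to $\kappa\gamma_j-\rho=(\langle l_j,y_j\rangle-\rho)-\langle l_j-\kappa y_j,y_j\rangle$. ∎

**Lemma A.2 (Deletion).** *Let $g=(\sqrt{1+\sigma^2}-\sigma)^2$. Then $g<s$. For either $X$ or $X^\circ$, with its optimal weights, deleting $z_i$ lowers the gain by at most $g+(1-g)a_i$.*

*Proof.* We have $1+\sigma^2=(1+g)^2/(4g)$ and $(1+g)/2<e^{(g-1)/2}$. Thus $(1+\sigma^2)ge^{1-g}<1$. Since $xe^{1-x}$ increases on $(0,1)$, it follows that $g<s$.

Both $K$ and $K^\circ$ have the form $G+N+\sigma^2\operatorname{diag}(e^{u_j})$ with $N_{ii}\le e^{u_i}$. By the Schur product theorem, $N\succeq0$. Let $M$ be the inverse of the matrix in question, and let $m=Me_i$, so that $w_i=Z^\top m$. By block inversion, the gain lost in deleting $z_i$ is $\ell=\|w_i\|^2/M_{ii}$.

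Put $x=\sigma^2e^{u_i}M_{ii}>0$. Expanding $m^\top M^{-1}m=M_{ii}$ and $e_i^\top M^{-1}m=1$ gives
$$m^\top Nm\le M_{ii}(1-\ell-x),\qquad e_i^\top Nm=1-a_i-x.$$
Cauchy–Schwarz for the form $N$ now yields $\sigma^2(1-a_i-x)^2\le x(1-\ell-x)$. Rearranging and applying AM–GM,
$$1-\ell\ge(1+\sigma^2)x+\frac{\sigma^2(1-a_i)^2}x-2\sigma^2(1-a_i)\ge(1-a_i)\big(2\sigma\sqrt{1+\sigma^2}-2\sigma^2\big).$$
The last factor equals $1-g$. ∎

**Lemma A.3.** *Suppose that all $z_i\ne0$, and let $W$ be arbitrary. For $\xi\in[0,1]$, choose vectors $\phi_i$ with $\langle\phi_i,\phi_j\rangle=e^{\xi G_{ij}/2}$. Let $J_\xi\ge0$ be the quantity in Lemma A.1 for*
$$l_i=w_i\otimes\phi_i,\qquad y_i=z_i\otimes\phi_i,\qquad\rho=se^{\xi v_*/2}.$$
*Then*
$$bs-2\sum_ia_i+\langle P,K^\circ\rangle=\int_0^1J_\xi\,d\xi+\sigma^2\sum_ie^{u_i}\|w_i^\perp\|^2+\sum_iF(a_i,u_i),\tag{4}$$
*where*
$$F(a,v)=s-2a+2sa\,h\big(\tfrac{v_*+v}2\big)-s^2h(v_*)+\sigma^2a^2\omega(v)^2.$$
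*On $(0,\infty)^2$ we have $F(a,v)\ge\sigma^2(a\omega(v)-s\omega(v_*))^2$. The only zero of $F$ there is $(s,v_*)$, where its Hessian is positive definite.*

*Proof.* By definition,
$$\sum_{i,j}P_{ij}G_{ij}e^{\xi G_{ij}}=J_\xi+2s\sum_ia_ie^{\xi(v_*+u_i)/2}-bs^2e^{\xi v_*}.$$
Integrating over $\xi$ turns the left side into $\sum_{i,j}P_{ij}(e^{G_{ij}}-1)$. Adding the noise term and using $\|w_i\|^2=a_i^2/u_i+\|w_i^\perp\|^2$ gives (4).

Put $\Psi(v)=h(\frac{v_*+v}2)+\sigma^2\omega(v_*)\omega(v)$. Since $q(v_*)=1/s$,
$$F(a,v)=\sigma^2\big(a\omega(v)-s\omega(v_*)\big)^2+2sa\big(\Psi(v)-1/s\big).$$
We have $\Psi''>0$, $\Psi(v_*)=1/s$ and $\Psi'(v_*)=q'(v_*)/2=0$. The remaining claims follow. ∎

## B Proofs of Section 3.2

### Proof of Theorem 3.1

We use induction on $b$, starting from the empty batch. Take the optimal weights for $X^\circ$.

If some $a_i\le0$, Lemma A.2 gives $X^\circ\le(b-1)s+g<bs$. Otherwise all $a_i>0$, so all $z_i\ne0$. The left side of (4) is then $bs-X^\circ$, and every term on the right is nonnegative.

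Equality forces $a_i=s$, $u_i=v_*$ and $w_i=(s/v_*)z_i$ for all $i$. By continuity in $\xi$, it also forces $J_0=0$. Then (3) with $\kappa=s/v_*$ gives $G=v_*I$. Conversely, if $G=v_*I$, then $K^\circ=(v_*/s)I$ and $X^\circ=bs$. ∎

### Proof of Theorem 3.2

**Part (i).** For a centered regular simplex of squared radius $v$, the columns of $Z$ are orthogonal to $\mathbf 1$. On $\mathbf 1^\perp$, the matrix $K$ acts as the scalar $(1+\sigma^2)e^v-e^{-v/(b-1)}$. So the gain is the ratio in (1), and
$$\frac b{S_b}=\min_{v>0}\Big[q(v)+\frac1{b-1}\,h\Big(\frac{-v}{b-1}\Big)\Big].$$
The bracket is strictly convex. At $v=v_*$ it is less than $1/s+1/(b-1)<b/((b-1)s)$, which proves (i). The same formula shows that, as $b\to\infty$,
$$v_b\to v_*,\qquad S_b=bs-s^2+O(1/b).\tag{5}$$

**Part (ii).** Below, $c$ and $C$ denote positive constants that depend only on $\sigma$. Put $a_0=(s-g)/2$. Call a batch *reduced* if its optimal weights for $X$ satisfy
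$$\sum_iw_i=\sum_ia_iz_i\qquad\text{and}\qquad a_i\ge a_0\ \text{ for all }i.$$
Steps 1–3 show that, for large $b$, a reduced batch with $X\ge S_b$ is one of the stated simplices. Step 4 treats general batches.

*Step 1: a priori bounds.* Apply (4) to the optimal weights of a reduced batch with $X\ge S_b$. The left side is $bs-X-\|\sum_iw_i\|^2$, which is at most $1$ by (i). Hence $a_i\omega(u_i)\le C$.

Since also $a_i\ge a_0$, all pairs $(a_i,u_i)$ lie in a compact rectangle $\mathcal R\subset(0,\infty)^2$ that depends only on $\sigma$. We enlarge $\mathcal R$ so that $(s,v_*)$ is an interior point. In particular, $|G_{ij}|\le C$.

On $\mathcal R$ we have $F\ge c[(a-s)^2+(v-v_*)^2]$. So (4) gives $\sum_i\|w_i-\kappa z_i\|^2\le C$ for $\kappa=s/v_*$.

Choose $\xi$ with $J_\xi\le1$. Inequality (3) first gives $\gamma_j\le C$ for all $j$, and then $\sum_j(\kappa\gamma_j-\rho)^2\le C$. This sum is the squared Frobenius norm of the matrix with entries $\kappa G_{ij}e^{\xi G_{ij}/2}-\rho\delta_{ij}$. Therefore
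$$\sum_{i\ne j}G_{ij}^2\le C.\tag{6}$$

*Step 2: an identity that is tight at the simplex.* Put $u=v_b$, $\bar a=S_b/b$ and $\tau=u/(b-1)$. For arbitrary weights and nonzero points, add one coordinate:
$$\tilde z_i=(z_i,\sqrt\tau),\qquad\tilde w_i=(w_i,\sqrt\tau\,a_i/u).$$
For the optimal simplex, the $\tilde z_i$ are orthogonal. Let $\tilde J_\xi$ be the quantity in Lemma A.1 for
$$l_i=\tilde w_i\otimes\phi_i,\qquad y_i=\tilde z_i\otimes\phi_i,\qquad\rho=\bar a(1+\tau/u)e^{\xi u/2}.$$
Define
$$\tilde J=\int_0^1e^{-(1-\xi)\tau}\tilde J_\xi\,d\xi,\qquad\tilde h(t)=\int_0^1e^{\xi t-(1-\xi)\tau}d\xi,\qquad r(t)=e^t-e^{-\tau}(1+t+\tau).$$
Since $(t+\tau)\tilde h(t)=e^t-e^{-\tau}$, integrating as in Lemma A.3 gives
$$\sum_{i,j}\Big(P_{ij}+\frac{\tau a_ia_j}{u^2}\Big)(e^{G_{ij}}-e^{-\tau})=\tilde J+\Big(1+\frac\tau u\Big)^2\sum_i\Big[2\bar aa_i\tilde h\big(\tfrac{u+u_i}2\big)-\bar a^2\tilde h(u)\Big].$$
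In the terms containing $a_ia_j$, substitute $e^t-e^{-\tau}=e^{-\tau}(t+\tau)+r(t)$. This yields
$$\begin{aligned}S_b-2\sum_ia_i+\langle P,K\rangle={}&\tilde J+\sigma^2\sum_ie^{u_i}\|w_i^\perp\|^2+\sum_iF_b(a_i,u_i)-\frac\tau{u^2}\sum_{i\ne j}a_ia_jr(G_{ij})\\&+e^{-\tau}\Big(\Big\|\sum_iw_i\Big\|^2-\frac\tau{u^2}\Big\|\sum_ia_iz_i\Big\|^2\Big)+\frac{\tau^2e^{-\tau}}{u^2}\Big(b\sum_ia_i^2-\Big(\sum_ia_i\Big)^2\Big),\end{aligned}\tag{7}$$
where
$$F_b(a,v)=\bar a-2a+\Big(1+\frac\tau u\Big)^2\Big[2\bar aa\,\tilde h\big(\tfrac{u+v}2\big)-\bar a^2\tilde h(u)\Big]+\sigma^2a^2\omega(v)^2-\frac{\tau a^2}{u^2}\big(b\tau e^{-\tau}+r(v)\big).$$

We claim that $F_b$ and its gradient vanish at $(\bar a,u)$. Evaluate (7) on the centered regular simplex of squared radius $v$, with weights $w_i=az_i/v$. The $w_i^\perp$ and the whole second line vanish. Apart from $bF_b(a,v)$, three terms remain: the left side, $\tilde J$, and the sum involving $r$. Each is a smooth nonnegative function of $(a,v)$ that vanishes at $(\bar a,u)$. For the left side this follows from (1) and (2). Each therefore has zero gradient at $(\bar a,u)$, which proves the claim.

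By (5), $F_b\to F$ in $C^2(\mathcal R)$ and $(\bar a,u)\to(s,v_*)$. For large $b$, the function $F_b$ is thus uniformly convex on a fixed neighborhood of $(s,v_*)$, and at least $c$ on the rest of $\mathcal R$. Consequently,
$$F_b(a,v)\ge c\big[(a-\bar a)^2+(v-u)^2\big]\quad\text{on }\mathcal R.$$

*Step 3: absorbing the negative term.* Return to the batch of Step 1, and put
$$V=\sum_i\big[(a_i-\bar a)^2+(u_i-u)^2+\|w_i^\perp\|^2\big],\qquad\Delta=\sum_{i\ne j}(G_{ij}+\tau)^2.$$
For large $b$ we have $\tau\le u^2$. Since the batch is reduced, the second line of (7) is then nonnegative. Also $r(G_{ij})\le C(G_{ij}+\tau)^2$. Hence
$$0\ge S_b-X\ge\tilde J+cV-\frac Cb\Delta.\tag{8}$$

The Gram matrix of the $y_i$ has entries $(G_{ij}+\tau)e^{\xi G_{ij}/2}$. Its diagonal is bounded. By (6) and $\tau\le C/b$, its off-diagonal part has bounded Frobenius norm. So its eigenvalues are at most $C$, for every $\xi\in[0,1]$.

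With $\kappa=\bar a/u$, we have $\sum_i\|l_i-\kappa y_i\|^2\le CV$. Inequality (3) now gives $\Delta\le C(\tilde J_\xi+V)$ for every $\xi$, and so $\Delta\le C(\tilde J+V)$. For large $b$, (8) forces $V=\Delta=0$. Thus $u_i=v_b$ and $G_{ij}=-v_b/(b-1)$ for $i\ne j$, as required.

*Step 4: general batches.* Since $X\le\sigma^{-2}\sum_iu_ie^{-u_i}$, every batch has a translate of maximal gain. Translating in a direction $p$ changes $K_{ij}$ at rate $K_{ij}\langle p,z_i+z_j\rangle$. By (2) and $KW=Z$, the gain changes at rate
$$2\Big\langle p,\ \sum_iw_i-\sum_ia_iz_i\Big\rangle.$$
An optimal translate therefore satisfies the first condition for being reduced.

Start from any batch of $b$ points with $X\ge S_b$. Move it to an optimal translate, leaving it in place if it already is one. If some $a_i<a_0$, delete that point and repeat. By Lemma A.2, each deletion costs at most $g+a_0=s-a_0$.

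Suppose the process stops after $j$ deletions. By Theorem 3.1,
$$(b-1)s<X\le(b-j)s+j(s-a_0),$$
so $j\le s/a_0$. For large $b$, Steps 1–3 show that the final reduced batch has gain at most $S_{b-j}$. By (5),
$$S_b\le X\le S_{b-j}+j(s-a_0)=S_b-ja_0+O(1/b).$$
Hence $j=0$ for large $b$, and $X=S_b$ is the maximal gain among translates. The original batch was therefore left in place and is reduced. By Steps 1–3, it is one of the stated simplices. ∎

### Proof of Corollary 3.3

Theorem 3.1 excludes batches of fewer than $\beta$ points. Since $\beta\le d$, a simplex with $\beta+1$ vertices fits in $\mathbb R^d$, and its gain exceeds $\beta s\ge d-\varepsilon$. If $\beta\ge b_0(\sigma)$, Theorem 3.2(ii) applies to both possible sizes. Finally, conditioning on earlier evaluations cannot increase the posterior variance. ∎

### Proof of Theorem 3.4

Fix $u>0$. Expanding $h$ about $-u$, with integral remainder, gives
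$$e^t=1+q_1t+q_2t^2+t(t+u)^2D(t),\tag{9}$$
where $q_1=h(-u)+uh'(-u)>0$, $q_2=h'(-u)>0$, and
$$D(t)=\int_0^1e^{\xi t}\pi(\xi)\,d\xi,\qquad\pi(\xi)=\int_0^{1-\xi}ye^{-uy}\,dy.$$
Comparing $t=u$ with $t=-u$ in (9) shows that $q_1+2u^2D(u)=\sinh(u)/u$.

Put $A=\sum_ia_i$. Apply (9) to the entries of $G$ and pair with $P$. The constant and quadratic terms are nonnegative. The linear term is $q_1\|W^\top Z\|_F^2\ge q_1A^2/d$. For the remainder, use Lemma A.1 with $l_i=w_i\otimes\phi_i$ and $y_i=z_i\otimes\phi_i$, where now $\langle\phi_i,\phi_j\rangle=(G_{ij}+u)e^{\xi G_{ij}/2}$. We obtain
$$\sum_{i,j}P_{ij}e^{G_{ij}}\ge\frac{q_1A^2}d+\frac1{2d}\int_0^1\Big(\sum_ia_i(u+u_i)e^{\xi u_i/2}\Big)^2\pi(\xi)\,d\xi.\tag{10}$$

**Part (i).** Suppose all $u_i=v$. Apply (10) to the points $\sqrt\lambda z_i$, with $u=\lambda v$. Together with Cauchy–Schwarz, this gives
$$\sum_{i,j}P_{ij}e^{\lambda G_{ij}}\ge\frac{A^2\sinh(\lambda v)}{dv},\qquad\sum_i\|w_i\|^2\ge\frac{A^2}{2dv}.\tag{11}$$
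The covariance of $f(z_i)$ with $\nabla f(0)$ is a fixed positive multiple of $z_i$. So the gain is a fixed multiple of
$$\max_{W\ne0}\ \frac{A^2}{\int e^{-\lambda v}\sum_{i,j}P_{ij}e^{\lambda G_{ij}}\,\nu(d\lambda)+\sigma^2\sum_i\|w_i\|^2}.$$
A central difference batch with $W=Z$ gives equality in (11) for every $\lambda$, so it is optimal.

For any other optimal batch, equality in the second bound forces $W$ to be a multiple of $Z$. Equality in the first bound and (3) then force $G_{ij}(G_{ij}+v)=0$ for $i\ne j$. Thus any two of the $2d$ points are orthogonal or antipodal, and they form a central difference batch.

**Part (ii).** Take $u=v_c$ and the optimal weights, so that $A=X=\langle P,K\rangle$. We may assume $X>0$. Define
$$\varphi(v)=2u(u+v)D\big(\tfrac{u+v}2\big),\qquad\chi(v)=\sigma^2\omega(u)\omega(v),\qquad\Gamma=\varphi(u)+\chi(u).$$
The noise term satisfies
$$\sum_ie^{u_i}\|w_i\|^2\ge\frac1{2d}\Big(\sum_{z_i\ne0}|a_i|\omega(u_i)\Big)^2.\tag{12}$$
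Add $\sigma^2$ times (12) to (10). Apply Cauchy–Schwarz in $L^2(\pi)\oplus\mathbb R$ against the vector $(2ue^{\xi u/2},\sigma\omega(u))$, whose squared norm is $\Gamma$. This gives
$$X\ge\frac{q_1X^2}d+\frac1{2d\Gamma}\Big(\sum_{z_i\ne0}\big[a_i\varphi(u_i)+|a_i|\chi(u_i)\big]\Big)^2.$$
We claim that every squared radius $v>0$ allowed by the theorem satisfies
$$\varphi(v)-\chi(v)<\Gamma\le\varphi(v)+\chi(v),\tag{13}$$
with equality on the right only at $v=u$.

Given (13), each summand is at least $\Gamma a_i$. Hence
$$X\le\frac{2d}{2q_1+\Gamma}=\frac{2du}{2\sinh u+\sigma^2e^u},$$
which is the gain of central differences of radius $\sqrt u$. If equality holds, then (12) forces every $a_i\ne0$, and (13) forces every $u_i=u$. Uniqueness then follows from part (i). It remains to prove (13).

*The right inequality.* Differentiating $(t+u)^2D(t)=h(t)-h(-u)-h'(-u)(t+u)$ at $t=u$ gives $2\varphi'(u)=h'(u)-h'(-u)$. So $2(\varphi+\chi)'(u)$ is the derivative of $(2\sinh v+\sigma^2e^v)/v$ at $v_c$, which is zero. Since $\varphi+\chi$ is strictly convex, the right inequality follows. The stationarity condition also shows that $u<1$ and
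$$\sigma^2=\zeta(u):=\frac{2(u\cosh u-\sinh u)}{(1-u)e^u}.$$

*The left inequality when $v\le3u$.* For $v\le u$ it holds because $\varphi$ is increasing. Put $\vartheta=\chi(u)/\varphi(u)$. We have
$$\frac{\varphi(u)}{2u}\le\varphi'(u)=-\chi'(u)=\frac{(1-u)\chi(u)}{2u},$$
so $\vartheta\ge1/(1-u)\ge e^u$. For $u\le v\le3u$, put $E=e^{(v-u)/2}\le\vartheta$. Since $D'\le D$,
$$\frac{\varphi(v)-\chi(v)}{\varphi(u)}\le E\Big(2-\frac\vartheta{\sqrt3}\Big)\le\vartheta\Big(2-\frac\vartheta{\sqrt3}\Big)_+\le\sqrt3<1+\vartheta=\frac\Gamma{\varphi(u)}.$$

*The left inequality when $\sigma^2\ge1/2$.* Put $t=(u+v)/2$. We have $\pi(1-x)\le x^2/2$ and $t^{3/2}e^{-xt}\le(3/(2ex))^{3/2}$. Integrating over $x\in(0,1)$ gives
$$t^{3/2}e^{-t}D(t)\le\tfrac13\big(\tfrac3{2e}\big)^{3/2}.$$
Since $\varphi(v)=4utD(t)$ and $\chi(v)\ge\sigma^2e^t/\sqrt{2ut}$,
$$\frac{\varphi(v)}{\chi(v)}\le2\sqrt3\,e^{-3/2}\,\frac{u^{3/2}}{\zeta(u)}<0.773\,\frac{u^{3/2}}{\zeta(u)}.$$
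The numerator of $\zeta$ is a power series with nonnegative coefficients that starts at $u^3$, and its denominator decreases on $(0,1)$. So both $\zeta(u)$ and $\zeta(u)/u^{3/2}$ are increasing. As $\zeta(0.73)=0.4880\ldots<1/2$, we have $u>0.73$, and therefore $\zeta(u)/u^{3/2}>0.78$. Hence $\varphi(v)<\chi(v)$ for all $v>0$. ∎

### Proof of Theorem 3.5

*Reduction to an energy.* Put $b=|\mathcal C|$ and $\delta=\sigma^{-2}$. The matrix $k(\mathbf z,\mathbf z)$ has norm at most $b$. A Neumann series therefore gives, uniformly over batches,
$$\sigma^2X=\sum_iu_ie^{-u_i}-\delta\sum_{i,j}G_{ij}e^{G_{ij}-u_i-u_j}+O(\delta^2).$$
The left side extends smoothly to $\delta=0$. The function $ue^{-u}$ has a unique and nondegenerate maximum at $u=1$. So for small $\delta$ maximizers exist, and all their radii are close to $1$.

By the implicit function theorem, each tuple of directions $x\in(\mathbb S^{d-1})^b$ has unique optimal radii, which depend smoothly on $(x,\delta)$. Write the resulting value of $\sigma^2X$ as $b/e-\delta e^{-2}\mathcal E_\delta(x)$. The function $\mathcal E_\delta(x)$ is jointly smooth, and it is invariant under orthogonal maps and relabeling. Moreover,
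$$\mathcal E_0(x)=\sum_{i,j}\langle x_i,x_j\rangle e^{\langle x_i,x_j\rangle}.$$

*The minimum at $\delta=0$.* Scale $\mathcal C=\{c_i\}$ to the unit sphere. Let $t_1,\dots,t_m$ be the inner products between its distinct points. Each listed configuration is sharp, meaning that it is a spherical $(2m-1)$-design.

We use the following fact, which Cohn and Kumar establish in proving [10, Theorem 1.2]. Suppose that $p$ and all its derivatives are nonnegative on $[-1,1]$. Let $H$ be the Hermite interpolant of $p$ with a double node at each $t_l$. Then all unit vectors $x_1,\dots,x_b$ satisfy
$$\sum_{i\ne j}H(\langle x_i,x_j\rangle)\ge\sum_{i\ne j}p(\langle c_i,c_j\rangle).$$
This applies to $p(t)=1+te^t$, since $p^{(n)}(t)=(t+n)e^t$ for $n\ge1$. As $p^{(2m)}\ge1/e$ on $[-1,1]$, the Hermite remainder formula yields
$$\mathcal E_0(x)-\mathcal E_0(\mathcal C)\ge\frac1{e\,(2m)!}\sum_{i\ne j}\prod_{l=1}^m(\langle x_i,x_j\rangle-t_l)^2.\tag{14}$$
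A minimizer of $\mathcal E_0$ is therefore a $b$-point code with all inner products at most $\max_lt_l$. For each listed configuration, such a code is unique up to isometry and relabeling; see [10, Appendix A] and [11].

Near $\mathcal C$, the right side of (14) is at least a constant times the squared distance between the Gram matrices. Since $\mathcal C$ spans $\mathbb R^d$, the Hessian of $\mathcal E_0$ at $\mathcal C$ is positive definite on a slice transverse to its orthogonal orbit.

*Persistence for small $\delta$.* For small $\delta$, every minimizer of $\mathcal E_\delta$ lies near $\mathcal C$ on this slice, after an orthogonal map and a relabeling. The function $\mathcal E_\delta$ is strictly convex there.

Finally, $\mathcal C$ is itself a critical point of $\mathcal E_\delta$. Indeed, the gradient at $c_i$ is a tangent vector fixed by the stabilizer of $c_i$ in the symmetry group of $\mathcal C$. In the four cases, these stabilizers are the symmetric group on $d$ letters, the dihedral group of order 10, the Weyl group of $E_7$, and $\mathrm{Co}_2$. None of them fixes a nonzero tangent vector.

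Thus $\mathcal C$ is the unique minimizer up to orthogonal maps and relabeling. Its symmetry group is transitive, so its optimal radii are all equal. ∎
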